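\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Optimal Sequential Detection by Rank Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $V=o(N)$ out of $N$ data streams change distribution at an unknown time. The optimal detection delays of Chan and of Huang concern a mean shift in normal data with a known baseline. We allow both distributions to be arbitrary and unknown, subject to a finite chi-square divergence, and we allow an unknown increasing transformation of the data at each time. We find the optimal delay, and attain it with one stopping rule that uses only ranks across streams. Whenever the optimal delay diverges, this rule matches to first order an oracle that knows the distributions, the transformations and $V$. Under a mild regularity condition it needs at most $1+o(1)$ more observations than the oracle throughout the logarithmic domain. When the optimal delay is bounded we find the exact price of the unknown transformations. In particular, for dense changes the oracle's delay of one becomes two.
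\end{abstract}

\section{Introduction}

Let $X_t^n$ be the observation at time $t$ from the $n$th of $N$ data streams. At an unknown time $\nu$ the streams in an unknown set $\cN$, of size $V$, change distribution. We want a stopping rule that reacts soon after $\nu$ and whose average run length (ARL) without a change is at least $\gamma$.

Mei \cite{Mei10} summed the CUSUM scores of the streams and proved optimality for fixed $N$ and known distributions. Xie and Siegmund \cite{XS13} introduced mixture likelihood ratios for sparse normal mean shifts.

Chan \cite{Chan17} studied normal mean shifts as $N\to\infty$, with $\log\gamma\sim N^\zeta$ and about $N^{1-\beta}$ affected streams. The optimal delay tends to one for $\beta<\frac{1-\zeta}{2}$, is an explicit multiple of $\log N$ for $\frac{1-\zeta}{2}<\beta<1-\zeta$, and is polynomial in $N$ for $\beta>1-\zeta$. Huang \cite{Huang23}, the starting point of this paper, treated these domains with the sparsity likelihood score of \cite{Hu22} and gave the constant for $V=o(N^\zeta/\log N)$. Huang's rule requires the pre-change distribution to be known, and for non-normal data it is studied only by simulation. Gong, Kipnis and Xie \cite{GKX24} obtained an integer-valued limiting delay for higher criticism, for heteroscedastic normal shifts of order $\sqrt{\log N}$ over a horizon $o(\log N)$.

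Ranks across streams were used for monitoring by Qiu and Hawkins \cite{QH01}. Stoepker, Castro and Arias-Castro \cite{SCA23} used them in a fixed-sample test for sparse anomalies, with a different unknown null distribution at each time. Their test has a fixed level and uses rank means, and they quantify its loss against an oracle. Distribution-free rules that instead rank along time are studied in \cite{GP94,BR26}.

We remove from Huang's Theorems 1 and 2 both normality and all knowledge of the distributions. For $V^2=o(N\log\gamma)$ we show that the optimal delay is asymptotic to
\begin{equation}\label{d}
d=\frac{\log\gamma}{VI}+\sup_{0<\theta\le1}\frac{\theta\log(N/V)-\log^+(V/\log\gamma)}{\psi(\theta)},
\end{equation}
where $I$ is the Kullback--Leibler divergence of the change and $\psi(\theta)/\theta$ is its R\'enyi divergence of order $1+\theta$. This formula contains the constants of \cite{Chan17,Huang23} and covers the transition between their domains. One rank rule attains it for all pairs of distributions with finite chi-square divergence. For regular pairs and $\zeta<1$ the delay of this rule is at most
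\[
[1+O(N^{-c})]\times(\mbox{oracle delay})+1
\]
for some $c>0$. For larger $V$ we find the limiting delay of the rank rule and show that it is minimax. We know of no earlier distribution-free rule that attains the optimal constants in this problem.

Section \ref{model} gives the model, Section \ref{lower} the lower bounds, and Section \ref{upper} the stopping rule and its optimality. Section \ref{examples} specializes to normal and non-normal models. The proofs are in the Appendices.

\section{Model and assumptions}\label{model}

Let $Z_t^n$ be independent, with distribution $G$ if $t\ge\nu$ and $n\in\cN$, and $F$ otherwise. We observe
\begin{equation}
X_t^n=H_t(Z_t^n),
\end{equation}
where $H=(H_t)$ is a sequence of strictly increasing functions. These represent trends, seasonal effects and other influences shared by all streams. The distributions $F$ and $G$ are fixed and may have atoms.

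Let $U_t^n=F(Z_t^n-)+\xi_t^n[F(Z_t^n)-F(Z_t^n-)]$, with $\xi_t^n$ independent Uniform$(0,1)$. Then $U_t^n$ is uniform under $F$. We assume $G\ll F$, so that under $G$ it has density $g=\frac{dG}{dF}\circ F^{-1}$. Integrals and norms below are over $(0,1]$. Define
\[
\chi=\int(g-1)^2,\qquad I=\int g\log g,\qquad \psi(\theta)=\log\int g^{1+\theta}.
\]
Write $b=\log\gamma$ and $\epsilon=V/N$. Our standing assumptions, as $N\to\infty$, are
\begin{equation}\label{standing}
0<\chi<\infty,\qquad b\sim N^\zeta\mbox{ for some }0<\zeta\le1,\qquad 1\le V=o(N).
\end{equation}

Let $g_m$ be obtained by averaging $g$ over each interval $(\frac{j-1}{m},\frac jm]$. Then $\|g-g_m\|_2\to0$. In Theorem \ref{thm2}(b) only, we assume that
\begin{equation}\label{reg}
\|g-g_m\|_2=O(m^{-\alpha})\mbox{ for some }0<\alpha\le1.
\end{equation}
This holds if $g$ has finitely many monotone pieces and $\int g^p<\infty$ for some $p>2$. Indeed $\phi=\min(g,m^{1/4})$ satisfies $\|g-\phi\|_2^2=O(m^{-(p-2)/4})$. Its total variation is $O(m^{1/4})$, so $\|\phi-\phi_m\|_2^2=O(m^{-1/2})$.

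As in \cite{Huang23}, the detection delay of a possibly randomized rule $T$ is
\begin{equation}
D(T)=\sup_{\nu\ge1}\ \max_{\#\cN=V}E_{\nu,\cN}(T-\nu+1\mid T\ge\nu).
\end{equation}
The \emph{oracle delay} $D^*$ is the infimum of $D(T)$ over rules with $E_\infty T\ge\gamma$ that observe the $Z_t^n$ and may depend on $F$, $G$ and $V$.

\section{Detection delay lower bounds}\label{lower}

For a density $a$ on $(0,1]$ and an integer $k\ge0$, let
\begin{equation}\label{K}
\Lambda_k=\prod_{i=1}^k a(U_i),\qquad W_k=1-\epsilon+\epsilon\Lambda_k,\qquad K_k(a)=N\,\bE_0(W_k\log W_k),
\end{equation}
where the $U_i$ are i.i.d.\ uniform under $\bE_0$. Extend $K_k$ to real $k\ge0$ by linear interpolation. Let $\kappa=\kappa(g)$ solve $K_\kappa(g)=b$; the solution is unique by Lemma \ref{lem1}.

We distinguish the \emph{sparse domain}, where $V^2=o(Nb)$, from the \emph{dense domain}, where $V^2/(2Nb)\to\lambda\in(0,\infty]$. Every sequence $V$ has a subsequence in one of them. In the dense domain let
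\begin{align}
k_0&=\min\{k\ge1:(1+\chi)^k-1>1/\lambda\},\label{k0}\\
k_1&=\min\{k\ge1:(1+\chi)^k-1-k\chi>1/\lambda\}.\label{k1}
\end{align}
We exclude the countably many finite $\lambda$ for which equality holds, for some $k$, in place of one of these inequalities. If $\lambda=\infty$, then $k_0=1$ and $k_1=2$.

\begin{thm}\label{thm1}
Assume (\ref{standing}).

{\rm (a)} For large $N$,
\begin{equation}\label{lb}
D^*\ge(1-N^{-\zeta/4})\big\lceil(1-N^{-\zeta/4})\kappa\big\rceil.
\end{equation}
In the sparse domain $\kappa\sim d\to\infty$, with $d$ given by (\ref{d}).

{\rm (b)} In the dense domain $\liminf D^*\ge k_0$.

{\rm (c)} Let $F$ be continuous and strictly increasing on $\mathbb R$. Let $T$ be a rule based on the $X_t^n$, which may depend on $F$, $G$ and $V$, and which has ARL at least $\gamma$ when every $H_t$ is the identity. Then in the dense domain $\liminf\,\sup_H D(T)\ge k_1$.
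\end{thm}

\section{Optimal detection using rank likelihood scores}\label{upper}

Let $R_t^n$ be the rank of $X_t^n$ among $X_t^1,\ldots,X_t^N$, with ties broken by the $\xi_t^n$. This is almost surely the rank of $U_t^n$, whatever $H$ is.

A \emph{score} is a function $a:\{1,\ldots,N\}\to[0,\infty)$ with average one. We identify it with the density $u\mapsto a(\lceil Nu\rceil)$. Let $\mathcal A_m$ be the set of pairs of scores $(a_0,a_1)$ that are both constant on the blocks of some partition of $\{1,\ldots,N\}$ into $m$ intervals. For a window $[s,t]$ of length $k=t-s+1$, define
\begin{align}
\ell_{st}(v,a_0,a_1)&=\sum_{n=1}^N\log\Big[\Big(1-\frac vN\Big)\prod_{i=s}^t a_0(R_i^n)+\frac vN\prod_{i=s}^t a_1(R_i^n)\Big],\\
\widehat\ell_{st}&=\max_{1\le v,m\le N}\ \sup_{(a_0,a_1)\in\mathcal A_m}\Big[\ell_{st}(v,a_0,a_1)-4m\log(kN+1)-\mathbf 1_{\{a_0\not\equiv1\}}\,km\log(N+1)\Big].
\end{align}
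The rank likelihood stopping rule is
\begin{equation}
T_R=\inf\Big\{t:\max_{1\le s\le t}\widehat\ell_{st}\ge\log\gamma\Big\}.
\end{equation}
Its definition involves only $N$ and $\gamma$. With $a_0\equiv1$, the sum $\ell_{st}$ is a rank version of the mixture log likelihood in \cite{XS13}. The score $a_0$ accounts for the displacement of the unaffected ranks by the affected ones, and is needed only in the dense domain.

If $F$ and $H$ are known, as in \cite{Huang23}, we may instead take $R_t^n=\lceil NU_t^n\rceil$. We call the resulting rule $T_F$.

\begin{thm}\label{thm2}
Let $T$ be $T_R$ or $T_F$. Then $E_\infty T\ge\gamma$ for all $N\ge3$. Under (\ref{standing}) the following hold.

{\rm (a)} In the sparse domain, $D(T)\sim D^*\sim d$.

{\rm (b)} Assume also $\zeta<1$ and (\ref{reg}). There is $c=c(\alpha,\zeta)>0$ such that in the sparse domain, for each $\delta>0$ and large $N$,
\begin{equation}\label{ub}
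D(T)\le(1+N^{-c})\big\lceil(1+N^{-c})\kappa+\delta\big\rceil.
\end{equation}
Consequently
\begin{equation}\label{plusone}
D(T)\le[1+O(N^{-c})]D^*+1,
\end{equation}
and $D(T)\le D^*+1+o(1)$ if $V\ge N^{\zeta-c/2}$.

{\rm (c)} In the dense domain, $D(T_F)\to k_0$ and $D(T_R)\to k_1$.
\end{thm}

The ARL bound for $T_R$ does not need independence. It holds whenever $(X_t^1,\ldots,X_t^N)$ is exchangeable given the past. The theorem concerns statistical performance only: the supremum in $\widehat\ell_{st}$ is not a concave problem, and we do not claim a fast algorithm for it.

\section{Applications to normal and non-normal models}\label{examples}

If $V\asymp N^{1-\beta}$ and $\frac{1-\zeta}{2}<\beta<1-\zeta$, then (\ref{d}) gives
\begin{equation}\label{rho}
\frac{D(T_R)}{\log N}\to\sup_{0<\theta\le1}\frac{(1+\theta)\beta-(1-\zeta)}{\psi(\theta)}.
\end{equation}
If $V\le\log\gamma$, it gives
\begin{equation}\label{window}
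D(T_R)\sim I^{-1}\Big(\frac{\log\gamma}{V}+\log\frac NV\Big).
\end{equation}
A constant of the variational form (\ref{rho}) appears in \cite{Hu22} for fixed-sample Poisson change-points. For general sparse mixtures at a fixed level see \cite{CW14,Kot21}.

\subsection{Normal model}

For $F=N(0,1)$ and $G=N(\Delta,1)$ we have $\psi(\theta)=\theta(1+\theta)\Delta^2/2$, and (\ref{reg}) holds. The limit in (\ref{rho}) is
\[
2\Delta^{-2}\big(\beta-\tfrac{1-\zeta}{2}\big)\ \mbox{ if }\beta\le\tfrac{3(1-\zeta)}4,\qquad
2\Delta^{-2}\big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2\ \mbox{ otherwise}.
\]
For $V=o(N^\zeta/\log N)$, (\ref{window}) is asymptotic to $2\Delta^{-2}N^\zeta/V$. These are the delays in \cite[Theorem 2(b),(c)]{Huang23}, now attained from ranks. For $\beta<\frac{1-\zeta}2$ we have $D(T_F)\to1$, as in part (a) there.

Parts (a) and (b) of that theorem take $\#\cN$ to be binomial with mean $\mu\sim N^{1-\beta}$, where $\beta<1-\zeta$. Our rules have the same limiting delays in that formulation once they are truncated at time $\lceil2\gamma\rceil$. Truncation preserves the ARL bound by Lemma \ref{lem4}, and $P(\#\cN\notin[\mu/2,2\mu])\le2e^{-\mu/8}=o(1/\gamma)$.

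The bounds (\ref{lb}) and (\ref{ub}) can identify the delay exactly. Let $V\asymp N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<\frac{3(1-\zeta)}4$, and suppose that $x=\Delta^{-2}\log(2Nb/V^2)$ stays away from the integers. For integers $k=x+O(1)$, the variable $\log\Lambda_k$ is $N(3k\Delta^2/2,k\Delta^2)$ under the law with density $\Lambda_k^2e^{-k\Delta^2}$. So $\epsilon\Lambda_k\to0$ in probability under that law, and (\ref{hform}) below gives $K_k(g)\sim V^2e^{k\Delta^2}/(2N)$ by bounded convergence. Hence $\kappa$ lies in the same unit interval as $x$, away from its ends, and both $D^*$ and $D(T_R)$ equal $\lceil x\rceil+o(1)$.

\subsection{Poisson, binomial and other models}

For a Poisson mean changing from $\Delta_0$ to $r\Delta_0$,
\[
\psi(\theta)=\Delta_0[r^{1+\theta}-1-(1+\theta)(r-1)].
\]
For Binomial$(n_0,p_0)$ changing to Binomial$(n_0,p_1)$,
\[
\psi(\theta)=n_0\log[p_1^{1+\theta}p_0^{-\theta}+(1-p_1)^{1+\theta}(1-p_0)^{-\theta}].
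\]
These are the two models simulated in \cite{Huang23}. In both, $g$ is monotone and has all moments, so every part of Theorem \ref{thm2} applies. Condition (\ref{reg}) also holds for a Cauchy location shift, and for a change from $N(0,1)$ to any other normal distribution with variance in $(0,2)$. The rule $T_R$ is the same in all these cases.

\appendices

\section{Proof of Theorem \ref{thm1}}

We use the notation (\ref{K}). Under $\bE_a$ the $U_i$ are i.i.d.\ with density $a$. Let $\bE_*=(1-\epsilon)\bE_0+\epsilon\bE_a$, under which $(U_1,\ldots,U_k)$ has density $W_k$. Put
\[
L=\log(1/\epsilon),\qquad \pi_k=\epsilon\Lambda_k/W_k,\qquad A_k(a)=N\bE_*\pi_k^2=V\bE_a\pi_k\le V.
\]
Here $\pi_k$ is the posterior probability that the stream is affected, so it is a martingale under $\bE_*$. The letter $C$ denotes constants that may change from line to line.

Let $h(y)=(1+y)\log(1+y)-y$. Then $0\le h(y)\le y^2$ for $y\ge-1$, $h(y)\sim y^2/2$ as $y\to0$, and
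\begin{equation}\label{hform}
K_k(a)=N\bE_0h(\epsilon(\Lambda_k-1)).
\end{equation}
Let $J_a(\pi)=\int h(\pi(a-1))$ for $0\le\pi\le1$. This is the Kullback--Leibler divergence of $1-\pi+\pi a$ from the uniform density. It is convex and nondecreasing in $\pi$. By Pinsker's inequality $J_a(\pi)\ge c_a\pi^2$, where $c_a=\|a-1\|_1^2/2$.

\begin{lem}\label{lem1}
Let $a\ne1$ be a square integrable density, and let $1\le V\le N/2$. Then $K_k=K_k(a)$ is convex and strictly increasing in $k$, with $K_0=0$. For integers $k\ge1$,
\begin{align}
K_k&\ge V[kJ_a(1)-L-1],\label{linear}\\
kA_{k-1}&\le CK_k\log N,\label{AK}\\
kV\epsilon&\le C(\epsilon+k^{-2})K_k,\label{growth}
\end{align}
where $C$ depends only on a lower bound for $c_a$.
\end{lem}

{\sc Proof}. Under $\bE_*$ the conditional density of $U_{k+1}$ is $W_{k+1}/W_k=1-\pi_k+\pi_ka$. Hence
\begin{equation}\label{chain}
K_{k+1}-K_k=N\bE_*J_a(\pi_k)\ge c_aA_k\ge\tfrac12c_aV\,\bE_a\min(1,\epsilon\Lambda_k).
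\end{equation}
These increments are positive, and they are nondecreasing by Jensen's inequality.

For (\ref{linear}), write $K_k=V\bE_a\log W_k+(N-V)\bE_0\log W_k$. Use $W_k\ge\epsilon\Lambda_k$ in the first term, $W_k\ge1-\epsilon$ in the second, and $(1-\epsilon)\log(1-\epsilon)\ge-\epsilon$.

If $kc_a\ge2(L+1)$, then (\ref{linear}) gives $K_k\ge c_akV/2\ge c_akA_{k-1}/2$. Otherwise $k\le C\log N$, while $c_aA_{k-1}\le K_k$ by (\ref{chain}). This proves (\ref{AK}).

Let $\varrho=\int\sqrt a$, so that $\varrho^2\le1-c_a/2$. Since $\bE_a\Lambda_j^{-1/2}=\varrho^j$, Markov's inequality shows that $\Lambda_j\ge\varrho^{-2j}/4$ with probability at least $\frac12$ under $\bE_a$. Summing (\ref{chain}) over the indices $\lfloor k/2\rfloor\le j<k$ gives $K_k\ge\frac1{32}c_akV\min(1,\epsilon\varrho^{1-k})$. This implies (\ref{growth}). \hfill$\square$

\medskip
By (\ref{linear}) and (\ref{standing}),
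\begin{equation}\label{kappaup}
\kappa\le(b/V+L+1)/I,\qquad\mbox{and so}\qquad\kappa\epsilon=O(1).
\end{equation}

The next lemma shows that an error in the density costs only a small fraction of the observations, uniformly in the sparsity and the window length. Its induction adapts the comparison with erasure channels in \cite{PW17}.

\begin{lem}\label{lem2}
{\rm (i)} Let $a$ and $a'$ be square integrable densities with $J_a\ge(1-\omega)J_{a'}$ on $[0,1]$, where $0\le\omega\le1$. Then $K_x(a)\ge K_{(1-\omega)x}(a')$ for all real $x\ge0$.

{\rm (ii)} If $\|a-g\|_2\le\eta\le1$, then $J_a\ge(1-\omega)J_g$ and $J_g\ge(1-\omega)J_a$ with $\omega=C\sqrt\eta$, where $C$ depends only on $g$.
\end{lem}

{\sc Proof}. (i) Define $K(i,j)$ as in (\ref{K}), with $\Lambda$ a product of $i$ factors $a'$ and $j$ factors $a$. The order of the factors does not matter. As in (\ref{chain}), $K(i,j+1)-K(i,j)$ and $K(i+1,j)-K(i,j)$ are the expectations of $NJ_a(\pi)$ and $NJ_{a'}(\pi)$ for the same random posterior $\pi$. Therefore
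\[
K(i,j+1)\ge(1-\omega)K(i+1,j)+\omega K(i,j).
\]
By induction $K_k(a)\ge EK_Y(a')$ with $Y\sim$ Binomial$(k,1-\omega)$. By convexity this is at least $K_{(1-\omega)k}(a')$. Between consecutive integers the left side of the claim is linear and the right side is convex, so the claim extends to real $x$.

(ii) Since $|h'(y)|\le|y|/\sqrt{1+y}$,
\[
|h(y)-h(y')|\le2(|y|+|y'|)\,\big|\sqrt{1+y}-\sqrt{1+y'}\big|.
\]
Take $y=\pi(a-1)$, $y'=\pi(g-1)$ and $w=|a-g|$. Then $\sqrt{1+y}+\sqrt{1+y'}\ge\min(1,\sqrt w)$, so the last factor is at most $\pi(w+\sqrt w)$. The Cauchy--Schwarz inequality gives $|J_a(\pi)-J_g(\pi)|\le C\sqrt\eta\,\pi^2$. Now use $J_g(\pi)\ge c_g\pi^2$. \hfill$\square$

\medskip
We use the Efron--Stein inequality \cite[Section 3.1]{BLM13} in two forms. For a function $S$ of independent variables, $\Var\,S\le\frac12\sum_jE(S-S_j')^2$, where $S_j'$ has the $j$th variable resampled. Also $\Var\,S\le\sum_jE(S-S_j)^2$ for any $S_j$ that does not depend on the $j$th variable.

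Let $\ell_k=\sum_n\log W_k^n$, where $W_k^n$ is computed with $a=g$ from stream $n$ over $k$ times at or after $\nu$. For fixed $\cN$ of size $V$ we have $E\ell_k=K_k(g)$. Apply the second form, deleting one factor from one $\Lambda_k$. Since $x\log^2x\le(x-1)^2$, we obtain from (\ref{AK}) that
\begin{equation}\label{var0}
\Var\,\ell_k\le kN\bE_*\log^2(W_k/W_{k-1})\le\chi kA_{k-1}(g)\le CK_k(g)\log N.
\end{equation}

By the \emph{Bernoulli model} we mean that each stream belongs to $\cN$ independently with probability $\epsilon$. The following reduction to testing is that of \cite{Lai95,Chan17}.

\begin{lem}\label{lem3}
Let $E_\infty T\ge\gamma$ and $k\ge1$. Consider a change that leaves the law of the data before $\nu$ as under $P_\infty$, with the later data independent of the earlier. Let $\ell$ be the log likelihood ratio of the Bernoulli model against $P_\infty$ on $[\nu,\nu+k-1]$. Suppose that $E\ell\le b-y$ and $\Var\,\ell\le w$ for every $\nu$ and every $\cN$ of size $V$, where $y>0$. Then
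\[
D(T)\ge(k+1)\big[1-(N+1)ke^{-y/2}-4w/y^2\big].
\]
\end{lem}

{\sc Proof}. There is $\nu$ with $P_\infty(T\ge\nu)>0$ and $P_\infty(T<\nu+k\mid T\ge\nu)\le k/\gamma$. Otherwise $k<\gamma$ and $E_\infty T<k\sum_{j\ge0}(1-k/\gamma)^j=\gamma$.

Let $\bar P$ be the average of $P_{\nu,\cN}$ over sets of size $V$. It is the Bernoulli model conditioned on $\#\cN=V$. This event has probability at least $1/(N+1)$, because $V$ is the mode of $\#\cN$. So
\[
\bar P(T<\nu+k,\ \ell\le b-y/2\mid T\ge\nu)\le(N+1)e^{b-y/2}k/\gamma.
\]
Chebyshev's inequality gives $\bar P(\ell>b-y/2\mid T\ge\nu)\le4w/y^2$. Outside these two events the delay is at least $k+1$. \hfill$\square$

\medskip
{\sc Proof of Theorem} \ref{thm1}(a). Let $k=\lceil(1-N^{-\zeta/4})\kappa\rceil-1$. If $k=0$, then (\ref{lb}) is trivial. Otherwise convexity gives $K_k(g)\le(1-N^{-\zeta/4})b$. Apply Lemma \ref{lem3} to $\ell_k$ with $y=bN^{-\zeta/4}$ and $w=Cb\log N$. Since $k=O(N)$, the error terms are $O(N^{-\zeta/2}\log N)$. This proves (\ref{lb}).

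We next show that $\kappa\sim d$ in the sparse domain. Let $B=\log^+(V/b)$ and let $d_1$ be the supremum in (\ref{d}). The function $\psi(\theta)/\theta$, given the value $I$ at zero, is continuous and nondecreasing on $[0,1]$. Hence
\[
(L-B)/\psi(1)\le d_1\le L/I.
\]
Since $L-B=\min\{L,\log(Nb/V^2)\}\to\infty$, we have $d_1\to\infty$.

It suffices to treat step functions $g$. Indeed, by Lemma \ref{lem2}, $\kappa(g_m)/\kappa(g)\to1$ as $m\to\infty$, uniformly in $N$ and $V$. Along $m=2^j$, the functions $\psi(\theta)/\theta$ for $g_m$ increase to that for $g$, by Jensen's inequality and $L^2$ convergence. By Dini's theorem the convergence is uniform. So the ratio of the corresponding values of $d$ also tends to one uniformly.

Let $g$ be a step function and $S_k=\log\Lambda_k$. Since $\bE_0\log W_k\le0$, we have $K_k\le V\bE_g\log(1+e^{S_k-L})$. The inequalities $\log(1+x)\le x^\theta/\theta$ and $\log(1+e^x)\le1+x^+$ give
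\begin{align}
K_k&\le V\theta^{-1}e^{k\psi(\theta)-\theta L},\qquad0<\theta\le1,\label{Kup1}\\
K_k&\le V[1+(kI-L)^++C\sqrt k].\label{Kup2}
\end{align}

For a reverse bound, let $\vartheta$ minimize $k\psi(\theta)-\theta L$ on $[0,1]$. Let $\widetilde\bE$ refer to i.i.d.\ sampling from the density $g^{1+\vartheta}e^{-\psi(\vartheta)}$. With $Y=S_k-L$,
\[
\bE_g\min(1,e^Y)=e^{k\psi(\vartheta)-\vartheta L}\,\widetilde\bE\exp[-\vartheta Y^+-(1-\vartheta)Y^-].
\]
The mean $\widetilde\bE Y=k\psi'(\vartheta)-L$ can be positive only if $\vartheta=0$, and negative only if $\vartheta=1$. So the last exponent is at least $-|Y-\widetilde\bE Y|$, whose mean is at least $-C\sqrt k$. By Jensen's inequality and (\ref{chain}),
\begin{equation}\label{Klow}
K_{k+1}\ge\tfrac12c_gV\exp[k\psi(\vartheta)-\vartheta L-C\sqrt k].
\end{equation}
Fix $0<\delta<1$. By passing to subsequences we need only consider two cases.

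\smallskip
Case 1: $B/L\to0$. Then $d\sim d_0=(b/V+L)/I$, and $\kappa\le d_0+1/I$ by (\ref{kappaup}). Let $k=\lfloor(1-\delta)d_0\rfloor$. If $b/V\ge\delta L$, then (\ref{Kup2}) gives $K_k\le[1-\delta+o(1)]b$. If $b/V<\delta L$, then $kI\le(1-\delta^2)L$. For a small fixed $\theta$, (\ref{Kup1}) then gives $K_k\le b\theta^{-1}e^{B-\theta\delta^2L/2}=o(b)$. Either way $\kappa>k$ for large $N$.

\smallskip
Case 2: $B/L\ge c'$ for some $c'>0$. Then $V=be^B$ and $d\sim d_1$. The supremum $d_1$ is attained at some $\theta\ge c'$. For this $\theta$ and $k=\lfloor(1-\delta)d_1\rfloor$, (\ref{Kup1}) gives $K_k\le(b/c')e^{-\delta d_1\psi(c')}=o(b)$. So $\kappa>k$.

Now take $k=\lceil(1+\delta)d_1\rceil$. If $\vartheta\ge c'/2$, then $k\psi(\vartheta)-\vartheta L+B\ge\delta d_1\psi(c'/2)$. If $\vartheta<c'/2$, the same quantity is at least $c'L/2\ge c'Id_1/2$. By (\ref{Klow}), $K_{k+1}/b\to\infty$, and so $\kappa\le k+1$.

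\smallskip
Since $\delta$ is arbitrary, $\kappa\sim d$. \hfill$\square$

\medskip
{\sc Proof of Theorem} \ref{thm1}(b). For fixed $k\ge1$, dominated convergence in (\ref{hform}) gives
\begin{equation}\label{Kfixed}
K_k(g)\sim\frac{V^2}{2N}[(1+\chi)^k-1].
\end{equation}
We may assume $k=k_0-1\ge1$. Then $K_k(g)/b$ has a limit below one. Apply Lemma \ref{lem3} and (\ref{var0}), with $y$ a small multiple of $b$. \hfill$\square$

\medskip
{\sc Proof of Theorem} \ref{thm1}(c). Let $P_\infty$ refer to i.i.d.\ data from $F$, and let $F_\epsilon=(1-\epsilon)F+\epsilon G$. For a change at $\nu$, take $H_t$ to be the identity for $t<\nu$ and $F^{-1}\circ F_\epsilon$ for $t\ge\nu$. For $t\ge\nu$, the variables $H_t^{-1}(X_t^n)$ equal $Z_t^n$ under this change, and are i.i.d.\ from $F_\epsilon$ under $P_\infty$. The log likelihood ratio in Lemma \ref{lem3} is therefore
\[
\ell=\ell_k-\sum_{i=\nu}^{\nu+k-1}\sum_{n=1}^N\log[1-\epsilon+\epsilon g(U_i^n)].
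\]
Take $k=k_1-1\ge1$. If $k=1$, then $\ell=0$. If $k\ge2$, then $\lambda<\infty$, and (\ref{Kfixed}) gives
\[
E\ell/b=[K_k(g)-kK_1(g)]/b\to\lambda[(1+\chi)^k-1-k\chi]<1.
\]
In that case $\Var\,\ell=O(b\log N)$, by (\ref{var0}) applied to each of the $k+1$ sums over $n$. In both cases Lemma \ref{lem3} yields $\nu$, $\cN$ and $H$ with delay at least $k_1-o(1)$. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}

\begin{lem}\label{lem4}
For $N\ge3$ and $T=T_R$ or $T_F$, we have $E_\infty\min(T,\lceil2\gamma\rceil)\ge\gamma$.
\end{lem}

{\sc Proof}. Fix a window of length $k$, a value $v$ and $(a_0,a_1)\in\mathcal A_m$. We claim that
\begin{equation}\label{null}
E_\infty e^{\ell_{st}(v,1,a_1)}\le1,\qquad E_\infty e^{\ell_{st}(v,a_0,a_1)}\le(N+1)^{km}.
\end{equation}
For $T_F$ both expectations equal one. For $T_R$ the rank vectors are independent uniform permutations. The variable $e^{\ell_{st}(v,1,a_1)}$ is a convex combination, over sets $S$ of streams, of $\prod_i\prod_{n\in S}a_1(R_i^n)$. The expectation of $\prod_{n\in S}a_1(R_i^n)$ is an elementary symmetric mean of $a_1(1),\ldots,a_1(N)$. It is at most one by Maclaurin's inequality, which gives the first bound.

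For the second, note that the blocks containing $R_i^1,\ldots,R_i^N$ have the same law as for i.i.d.\ uniform labels, conditioned on the block counts being equal to their means. That event has probability at least $(N+1)^{-m}$ \cite[Theorem 11.1.4]{CT06}. This proves (\ref{null}).

To handle the supremum over scores we use the shrinking argument from universal portfolios \cite{BK99}. For a fixed partition the scores form a simplex of dimension $m-1$, to which we give the uniform probability measure. Let $\rho=1/(kN+1)$. For any score $a$, the scores of the form $(1-\rho)a+\rho a'$ have measure $\rho^{m-1}$. Replacing $a_1$, or both $a_0$ and $a_1$, by scores of this form multiplies $e^{\ell_{st}}$ by at least $(1-\rho)^{kN}\ge e^{-1}$. So the supremum of $e^{\ell_{st}}$ is at most $e(kN+1)^{2m-2}$ times its average. This holds both over $a_1$ with $a_0\equiv1$ and over pairs $(a_0,a_1)$.

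For each $m$ there are at most $N^m$ choices of $v$ and the partition. Hence
\[
E_\infty e^{\widehat\ell_{st}}\le2e\sum_{m\ge1}N^m(kN+1)^{-2m-2}\le\frac{2e}{k^2N^3}\le\frac1{4k^2}.
\]
By Markov's inequality and a union bound over windows, $P_\infty(T\le t)\le t/(2\gamma)$. Summing $P_\infty(T>t)$ over $0\le t<\lceil2\gamma\rceil$ proves the lemma. \hfill$\square$

\medskip
From now on $\cN$ is fixed with size $V$, and all windows begin at or after $\nu$. Disjoint windows are independent of each other and of $\{T\ge\nu\}$. Thus, for windows of length $k$,
\begin{equation}\label{geom}
P(\widehat\ell_{st}<b)\le p<1\quad\mbox{implies}\quad D(T)\le k/(1-p).
\end{equation}

Consider a partition whose blocks have right endpoints $r_1<\cdots<r_m=N$. Let $q$ be the score, constant on blocks, that gives each block the probability that it contains $R_i^n$ for $n\in\cN$. Define $f$ in the same way for $n\notin\cN$. For $T_F$ we have $f\equiv1$. For $T_R$ each rank is held by exactly one stream, so
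\begin{equation}\label{balance}
(1-\epsilon)f+\epsilon q=1.
\end{equation}

Let $\partial=\{r_j,r_j+1:1\le j<m\}$. Resampling $U_i^n$ moves every other rank at time $i$ by at most one. So for $T_R$ it can change the block only of stream $n$ and of the at most $2m-2$ streams with rank in $\partial$. For $T_F$ it affects only stream $n$. Put $\sigma=(\epsilon^2+1/N)^{1/2}$.

\begin{lem}\label{lem5}
If $m\ge2$ and $m^7\sigma\le1$, there is a partition into $m$ blocks such that
\[
q\le2m,\qquad\|q-g_m\|_2\le C/m,\qquad P(R_i^n\in\partial)\le4m^6/N\mbox{ for all }n.
\]
Here $C$ depends only on $g$.
\end{lem}

{\sc Proof}. Let $(R,U)$ belong to an affected stream and let $\tau=m^{-5}$, so that $\tau N\ge1$. The interval $[jN/m,jN/m+\tau N]$ contains at least $\tau N/2$ integers. Choose $r_j$ among them with $P(R\in\{r_j,r_j+1\})\le4/(\tau N)$. This gives the last claim for affected streams. For an unaffected stream each value has probability at most $1/(N-V)\le2/N$, by symmetry, so the claim holds for it too. Each block has size within $Nm^{-5}$ of $N/m$, and so $q\le2m$.

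For $T_R$, given $U=u$, the variable $R-1$ is a sum of $N-1$ independent indicators with total mean $(N-V)u+(V-1)\int_0^ug$. Thus $|E(R\mid U)-NU|\le V$ and $\Var(R\mid U)\le N$. It follows that $E(R/N-U)^2\le\sigma^2$, which also holds for $T_F$.

The events $\{R\le r_j\}$ and $\{U\le j/m\}$ agree unless $|R/N-U|>\tau$ or $|U-j/m|\le2\tau$. Their probabilities therefore differ by at most
\[
\sigma^2/\tau^2+2\|g\|_2\sqrt\tau\le Cm^{-5/2}.
\]
Hence the $j$th values of $q$ and $g_m$ differ by $O(m^{-3/2})$. The two partitions of $(0,1]$ assign different indices on a set of measure at most $m\tau=m^{-4}$, and both functions are bounded by $2m$. So $\|q-g_m\|_2\le Cm^{-3/2}+2/m$. \hfill$\square$

\begin{lem}\label{lem6}
Let $m=\lfloor\min(N^{\zeta/30},\sigma^{-1/7})\rfloor$ and $\eta=\|g-g_m\|_2+1/m$, so that $\eta\to0$. Let $k=k_N>\kappa$ be an integer, and let $u=1-\kappa/k$. Assume $k\epsilon=O(1)$ and $\sqrt\eta=o(u)$. For $T_R$ assume also $\epsilon+k^{-2}=o(u)$. Then $D(T)\le k(1+N^{-\zeta/2})$ for large $N$.
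\end{lem}

{\sc Proof}. Take the partition of Lemma \ref{lem5}. Let $\rho=1/(kN+1)$ and $a=(1-\rho)q+\rho$. For a window of length $k$ put $\ell=\ell_{st}(V,1,a)$, and put $K=K_k(a)$. Note that $k=O(N)$ and $\|a-g\|_2=O(\eta)$. In particular the constants of Lemma \ref{lem1} for $a$ are bounded.

\smallskip
\emph{Information.} By Lemma \ref{lem2}, $K\ge K_{(1-u/2)k}(g)$ for large $N$. By convexity the latter is at least $b(1-u/2)/(1-u)$. Therefore
\begin{equation}\label{gap}
K-b\ge uK/2.
\end{equation}

\emph{Mean.} Since $a\ge(1-\rho)q$, we have $\ell\ge\ell_{st}(V,1,q)-1$. Since $J_a(\pi)=J_q((1-\rho)\pi)\le J_q(\pi)$, Lemma \ref{lem2}(i) gives $K_k(q)\ge K$. The blocks visited by one stream are i.i.d.\ over time. So, with $W_k$ computed from $q$,
\[
K_k(q)-E\ell_{st}(V,1,q)=(N-V)(\bE_0-\bE_f)\log W_k.
\]
For $T_F$ this is zero. For $T_R$, change the densities of the $k$ coordinates from $1$ to $f$ one at a time. By (\ref{balance}), $(N-V)(1-f)=V(q-1)$. Each step therefore contributes
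\[
V\,E\int(q-1)\log[1+\pi(q-1)]\le V\|q-1\|_2^2\,E\frac{\pi}{1-\pi}=\frac{V\epsilon}{1-\epsilon}\|q-1\|_2^2\,E\Lambda,
\]
where $\pi$ and $\Lambda$ are computed from the other $k-1$ coordinates. These coordinates are independent, with densities $1$ or $f$. As $\int q=1$ and $\int qf=(1-\epsilon\int q^2)/(1-\epsilon)\le1$, we have $E\Lambda\le1$. The total is at most $CkV\epsilon$, which is $o(uK)$ by (\ref{growth}). For both rules, then,
\begin{equation}\label{mean}
E\ell\ge K-1-o(uK).
\end{equation}

\emph{Variance.} Fix a time $i$ in the window. Let $\pi^n$ be the posterior of stream $n$, computed with $a$ from the other $k-1$ times. These variables are independent of the data at time $i$. Up to terms not involving time $i$,
\[
\ell=\sum_n\log[1-\pi^n+\pi^na(R_i^n)].
\]
As $\rho\le a\le2m$, the $n$th term lies between $\pi^n\log\rho$ and $2m\pi^n$. Its absolute value is thus at most $M\pi^n$, with $M=O(m\log N)$. Resampling $U_i^n$ alters at most $2m$ terms, and the squared change in $\ell$ is at most
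\[
8mM^2\Big[(\pi^n)^2+\sum_{n'}(\pi^{n'})^2\mathbf 1_{\{R_i^{n'}\in\partial\}}\Big].
\]
Take expectations and sum over $n$. By Lemma \ref{lem5} the result is at most $Cm^7M^2\sum_nE(\pi^n)^2$. Since $q\le a/(1-\rho)$, $f\le1/(1-\epsilon)$ and $k\epsilon=O(1)$,
\[
\sum_nE(\pi^n)^2\le\max\{(1-\rho)^{-k},(1-\epsilon)^{-k}\}A_{k-1}(a)\le CA_{k-1}(a).
\]
Summing over $i$, the Efron--Stein inequality and (\ref{AK}) give
\begin{equation}\label{var}
\Var\,\ell\le Cm^9(\log N)^3K.
\end{equation}

\emph{Conclusion.} For large $N$ we have $u\ge m^{-1/2}$ and $K\ge b$. So $1+4m\log(kN+1)=o(uK)$. By (\ref{gap}), (\ref{mean}), (\ref{var}) and Chebyshev's inequality,
\[
P(\widehat\ell_{st}<b)\le P(\ell<E\ell-uK/4)\le\frac{Cm^{10}(\log N)^3}{b}=o(N^{-\zeta/2}).
\]
The lemma follows from (\ref{geom}). \hfill$\square$

\medskip
{\sc Proof of Theorem} \ref{thm2}. The ARL bound is Lemma \ref{lem4}. It implies $D(T)\ge D^*$.

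\smallskip
(a) By Theorem \ref{thm1}(a), $\kappa\sim d\to\infty$ and $D^*\ge[1-o(1)]\kappa$. Fix $\delta>0$ and let $k=\lceil(1+\delta)\kappa\rceil$. Then $u\ge\delta/(1+\delta)$, and $k\epsilon=O(1)$ by (\ref{kappaup}). Lemma \ref{lem6} gives $\limsup D(T)/\kappa\le1+\delta$. Let $\delta\to0$.

\smallskip
(b) In the sparse domain $\sigma=O(N^{-(1-\zeta)/2})$. So $m$ in Lemma \ref{lem6} is at least a constant multiple of $N^{c_1}$, where $c_1=\min\{\zeta/30,(1-\zeta)/14\}$. By (\ref{reg}), $\sqrt\eta=O(N^{-\alpha c_1/2})$. Take $c=\alpha c_1/4$ and $k=\lceil(1+N^{-c})\kappa+\delta\rceil$. Then $k\to\infty$, $k\epsilon=O(1)$ and $u\ge\max(N^{-c}/2,\delta/k)$. Thus $\sqrt\eta+\epsilon+k^{-2}=o(u)$, and Lemma \ref{lem6} gives (\ref{ub}).

Now take $\delta=\frac12$. Since $\lceil x+\frac12\rceil\le1+2x$ for $x\ge0$,
\[
k\le\lceil(1-N^{-c})\kappa\rceil+1+4N^{-c}\kappa.
\]
Together with (\ref{lb}) and $c<\zeta/4$ this gives (\ref{plusone}). If $V\ge N^{\zeta-c/2}$, then $D^*=O(N^{c/2})$ by part (a) and (\ref{kappaup}), and the last claim follows.

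\smallskip
(c) By (\ref{Kfixed}), $\kappa$ has a limit smaller than $k_0$; the limit is zero if $\lambda=\infty$. Lemma \ref{lem6} with $k=k_0$ and Theorem \ref{thm1}(b) give $D(T_F)\to k_0$.

For $T_R$ let $k=k_1$ and $Q(x)=(1+x)^k-1-kx$. Choose $Q_0$ with $1/\lambda<Q_0<Q(\chi)$. By Lemma \ref{lem5} we can fix $m$, independent of $N$, so that $\chi_q=\|q-1\|_2^2$ satisfies $Q(\chi_q)\ge Q_0$ for large $N$. Let $\ell=\ell_{st}(V,f,q)$. Its summands are values of $\log(1+\epsilon Y)$, where
\[
1+\epsilon Y=(1-\epsilon)\prod_{i=1}^kf(U_i)+\epsilon\prod_{i=1}^kq(U_i).
\]
We have $\bE_0Y=0$. By (\ref{balance}) and $q\le2m$, uniformly,
\[
Y=\sum_{S\subset\{1,\ldots,k\},\,\#S\ge2}\ \prod_{i\in S}[q(U_i)-1]+O(\epsilon).
\]
So $Y$ is bounded, and by orthogonality $\bE_0Y^2=Q(\chi_q)+O(\epsilon)$. Hence
\[
E\ell=N\bE_0h(\epsilon Y)=\frac{V^2}{2N}[Q(\chi_q)+O(\epsilon)].
\]
Resampling one observation alters at most $2m$ summands, each by $O(\epsilon)$. By the Efron--Stein inequality $\Var\,\ell=O(V^2/N)$. Since $V^2/N\to\infty$, we get $\ell/E\ell\to1$ in probability. Moreover $\liminf E\ell/b\ge\lambda Q_0>1$, and the penalty in $\widehat\ell_{st}$ is $O(\log N)=o(b)$. By (\ref{geom}), $\limsup D(T_R)\le k_1$.

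Finally, $D(T_R)$ depends on $F$, $G$ and $H$ only through $g$, and every $g$ arises with $F$ standard normal. Theorem \ref{thm1}(c) therefore gives $\liminf D(T_R)\ge k_1$. \hfill$\square$

\end{document}
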